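# Only Exponential Training Windows Remove the Drift Floor of Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal cross-validation scores old fits and deploys a new one. Under Hölder drift, the known bounds on its selection error contain a term $q$, the drift across the training window, that neither fold weights nor larger batches reduce. We show that whether this floor is real depends on the shape of the window. With a sliding window, every selection rule loses order $q$ in the worst case, even on average over repeated deployments. The same holds for every other shape but one. With exponentially decaying training weights, cross-validation competes with an oracle that picks a new configuration in every period, and it needs no stability assumption. When drift dominates estimation error, we find the minimax rate and attain it with fixed fold weights. Under Lipschitz drift the rate is the geometric mean of $q$ and the estimation error, plus one period of drift. For a range of windows between the two cases, the floor is $q$ times a total variation distance from memorylessness.

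## 1 Introduction

The model that cross-validation deploys has never been validated. Each fold fits on an earlier window, and the winning configuration is then fit again on the latest one.

Baranovski (2026) bounds the resulting selection error when $d_{\mathrm{TV}}(P_t,P_{t'})\le L|t-t'|^\alpha$, and shows how fold weights trade drift against validation noise. One term takes no part in this trade. For a training window of $h$ periods, the bound contains the drift $q\asymp Lh^\alpha$ from that window to deployment, whatever the weights and the batch size.

It is not obvious that this term belongs. The oracle trains on the same stale window, and the newest fold's window differs from it by a single step. We ask whether the floor is real, and whether a window of the same mean age but another shape would remove it. Write $\nu$ for the inverse square root of the effective training sample size, and suppose $\nu\le q\le1$.

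1. For the sliding window the floor is real (Theorem 2). No rule avoids it, even with all past data and on average over many deployments.
2. For the exponential window it disappears on average (Theorem 1). The minimax selection error has order $L+q^{1/(1+\alpha)}\nu^{\alpha/(1+\alpha)}$, and fixed fold weights attain it (Theorem 3). The averaging is necessary (Proposition 1).
3. The exponential is the only shape with this property (Corollary 1). For $\alpha=1$ and a class of finite windows that includes the linear and truncated exponential ones, the minimax error has order
$$L+\sqrt{q\nu}+q\,d_{\mathrm{TV}}(\kappa,\kappa^{e}),$$
where $\kappa$ is the window and $\kappa^e$ is its equilibrium law (Theorem 3).

Sections 2 and 3 give the model and the procedure. Section 4 states the results, and Section 5 lists what remains open. The appendix has a notation table and the proofs.

### 1.1 Related Work

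**Selection under drift.** The drift model, the target, and the weighted criterion come from Baranovski (2026), who proves upper bounds for one deployment with a sliding window. Han et al. (2024) and Capponi et al. (2025) compare given models on data held out from their training, so the model they validate is the one they deploy. Expert tracking (Herbster and Warmuth, 1998) pays for each switch of the comparator, while our oracle may switch in every period. Li (2026) proves limits on how a record can be split between training and testing.

**Stability and training weights.** Guarantees that relate validated fits to other fits usually assume stability (Lei, 2025) or a smooth identifiable model (Richter and Dahlhaus, 2019). We allow the minimizer to jump. Brock and Nagler (2026a,b) bound the excess risk of a weighted fit in one class. There the window balances effective sample size against staleness, and sliding and exponential windows behave alike. For selection error they do not.

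**Tools.** Lemma 2 extends the comparison of successive leaders in online learning (Kalai and Vempala, 2005), and is a discrete relative of the envelope theorem (Milgrom and Segal, 2002). Comparing a law with its equilibrium law is a device from Stein's method (Peköz et al., 2013). Corollary 1 uses a characterization of the exponential law due to Puri and Rubin (1970); see Meintanis and Iliopoulos (2003) for characteristic function versions. The lower bounds use the methods of Le Cam and Assouad (Tsybakov, 2009), and one adapts the rotating hyperplane example of concept drift (Hulten et al., 2001).

## 2 Setup

Periods are indexed by $t\in\mathbb Z$. A model is deployed in each period $t=1,\dots,n$, using the data before $t$. The infinite past only strengthens the lower bounds, and Remark 1 removes it from the upper bound. We write $\ell(f)$ for $\ell(f(X),Y)$, and assume that the minimizers below exist and that suprema are measurable.

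### 2.1 Drift and Hypothesis Classes

**Assumption 1 (Independent Sampling).** Period $t$ has $B\ge1$ observations from $P_t$, and all observations are independent.

**Assumption 2 (Hölder Drift).** For some $L>0$ and $\alpha\in(0,1]$, we have $d_{\mathrm{TV}}(P_t,P_{t'})\le L|t-t'|^\alpha$ for all $t,t'$.

**Assumption 3 (Bounded Loss).** There are $J\ge2$ configurations $\lambda$, with model classes $\mathcal F_\lambda$, and all losses lie in $[0,1]$.

**Assumption 4 (Statistical Complexity).** For every $\lambda$ and any $N$ independent observations with average law $Q$ and empirical mean $\hat{\mathbb E}$,
$$\mathbb E\sup_{f\in\mathcal F_\lambda}\bigl(\mathbb E_Q[\ell(f)]-\hat{\mathbb E}[\ell(f)]\bigr)\le C/\sqrt N .$$

We take $C$ to be at least an absolute constant $C_0$, so that the simple classes in our lower bounds qualify.

### 2.2 Training Windows

A *window* is the law $\kappa=(\kappa_j)_{j\ge1}$ of a random age $U\in\{1,2,\dots\}$ with finite mean $\mu$. The training mixture for period $t$ is $Q_t=\sum_j\kappa_jP_{t-j}$. The *sliding* window is uniform on $\{1,\dots,h\}$. The *exponential* window has $\kappa_j=\mu^{-1}(1-\mu^{-1})^{j-1}$.

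A window is *regular* if $\kappa_j$ is nonincreasing and the hazard $\kappa_j/\Pr(U\ge j)$ is nondecreasing on its support. Every nonincreasing log-concave window is regular, including the two above. The hazard of a regular window is at least $\kappa_1$, so $\kappa_1\le1/\mu$.

The current risk and the training risk of a model are
$$r_f(t)=\mathbb E_{P_t}[\ell(f)],\qquad S_f(t)=\mathbb E_{Q_t}[\ell(f)]=\sum_j\kappa_j\,r_f(t-j).$$
The scales of drift and of estimation error are
$$q=L\mu^\alpha,\qquad \nu=(\mu B)^{-1/2}.$$
Assumptions 2 and 3 give $|r_f(t)-r_f(t')|\le L|t-t'|^\alpha$. By Jensen's inequality, $|r_f(t)-S_f(t)|\le q$.

### 2.3 Selection Error

Let $f^\star_{\lambda,t}$ minimize $S_f(t)$ over $\mathcal F_\lambda$, with ties broken as a function of $Q_t$. Following Baranovski (2026), the deployment risk of $\lambda$ is $\mathcal R_t(\lambda)=r_{f^\star_{\lambda,t}}(t)$.

A *rule* picks $\hat\lambda_t$ from the data before $t$, possibly at random. Its average selection error and the minimax selection error are
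$$\mathcal E_n=\frac1n\sum_{t=1}^n\mathbb E\Bigl[\mathcal R_t(\hat\lambda_t)-\min_\lambda\mathcal R_t(\lambda)\Bigr],\qquad \mathcal E_n^\star=\sup_{\text{problems}}\ \inf_{\text{rules}}\ \sup_{\text{paths}}\ \mathcal E_n .$$
A problem is a sample space, a loss, and $J$ classes satisfying Assumptions 3 and 4. A path is a sequence $(P_t)$ satisfying Assumption 2. The rule may therefore know the classes, $L$, and $\alpha$.

## 3 Temporal Cross-Validation

The fit $\hat f_{\lambda,t}$ minimizes over $\mathcal F_\lambda$ the empirical risk $\hat S_f(t)$, which gives weight $\kappa_j/B$ to each observation of period $t-j$. Its fold score $\widehat{\mathrm{CV}}_t(\lambda)$ is its mean loss on period $t$. Given fixed fold weights $w_1,\dots,w_{H-1}\ge0$ that sum to one, cross-validation selects
$$\hat\lambda_t\in\arg\min_\lambda\sum_{a=1}^{H-1}w_a\,\widehat{\mathrm{CV}}_{t-a}(\lambda).$$
For the sliding window this is the procedure of Baranovski (2026), with validation width and deployment horizon one.

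We also consider the fit that is actually deployed. Write $\widehat{\mathcal R}_t(\lambda)=r_{\hat f_{\lambda,t}}(t)$, and let $\widehat{\mathcal E}_n$ be $\mathcal E_n$ with $\widehat{\mathcal R}$ in place of $\mathcal R$. The quality of the fits is measured by
$$\xi_t=\max_\lambda\bigl(S_{\hat f_{\lambda,t}}(t)-S_{f^\star_{\lambda,t}}(t)\bigr),\qquad\varepsilon=\sup_t\mathbb E[\xi_t].$$

## 4 Main Results

The exponential window satisfies $P_t=Q_t+\mu(Q_{t+1}-Q_t)$. So the level and slope of a model's training risk determine its current risk. For a general window we measure how far this identity fails by the *defect*
$$\Delta=\sup_r\,\bigl|r(0)-S(0)-\mu\bigl(S(1)-S(0)\bigr)\bigr|,\qquad S(t)=\sum_j\kappa_j\,r(t-j).$$
The supremum is over bounded sequences with $|r(t)-r(t')|\le|t-t'|^\alpha$.

**Lemma 1 (Defect and estimation error).** *Let Assumptions 1–4 hold, and put $\psi_j=\Pr(U\ge j)-\mu\kappa_j$.*

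*(a) The defect is zero exactly for exponential windows. If $\alpha=1$, then $\Delta=\sum_j|\psi_j|$.*

*(b) For a regular window, $\Delta\le2\mu^\alpha$ and $\varepsilon\le(C+\sqrt{2\log J})\,\nu$.*

The proof is in Appendix B. The equilibrium law of the window is $\kappa^e_j=\Pr(U\ge j)/\mu$, so for $\alpha=1$ part (a) reads $L\Delta=2q\,d_{\mathrm{TV}}(\kappa,\kappa^e)$.

### 4.1 One Refit

A refit can replace a model by a very different one. The next lemma shows that when the defect is small, the replacement cannot be much worse.

**Lemma 2 (One refit).** *Let Assumptions 2 and 3 hold, and let $a=t-t'\ge1$. Suppose that $S_f(t)\le S_g(t)+\xi$ and $S_g(t')\le S_f(t')+\xi'$, with $\xi,\xi'\ge0$. Then*
$$r_f(t)\le r_g(t')+2L\Delta+2La^\alpha+\xi+\frac{\mu(\xi+\xi')}{a}.$$

*Proof.* Put $u=S_f-S_g$ and $\eta=(\xi+\xi')/a$. Since $u(t)-u(t')\le a\eta$, some $\tau\in\{t',\dots,t-1\}$ has $u(\tau+1)-u(\tau)\le\eta$. Take the last such $\tau$. The later increments up to time $t$ are positive, so $u(\tau+1)\le u(t)\le\xi$. Applying the definition of $\Delta$ to $f$ and to $g$ at time $\tau$,
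$$r_f(\tau)-r_g(\tau)\le u(\tau+1)+(\mu-1)\bigl(u(\tau+1)-u(\tau)\bigr)+2L\Delta\le\xi+\mu\eta+2L\Delta .$$
Moving $r_f$ from $\tau$ to $t$ costs at most $La^\alpha$, and so does moving $r_g$ from $\tau$ to $t'$. ∎

The bound is one-sided. A refit may bring a sudden gain that no fold has seen. But risk is bounded, so a risk that rises slowly cannot fall sharply very often.

### 4.2 Upper Bound

**Theorem 1 (Upper Bound for Any Window).** *Let Assumptions 1–3 hold, let $\hat\lambda_t$ be selected as in Section 3, and set*
$$\Gamma=4L\Delta+4LH^\alpha+2\varepsilon+2\mu\varepsilon\sum_{a=1}^{H-1}w_a\Bigl(\frac1a+\frac1{H-a}\Bigr)+\|w\|_2\sqrt{\frac{2\log J}{B}} .$$
*Then at every deployment*
$$\mathbb E\,\mathcal R_t(\hat\lambda_t)\le\mathbb E\min_\lambda\mathcal R_{t-H}(\lambda)+\Gamma .\tag{1}$$
*If $w$ is uniform on $\{A,\dots,2A-1\}$ and $n\ge\max(\mu,A)$, then*
$$\boxed{\ \mathcal E_n\le4L\Delta+21LA^\alpha+5\varepsilon+\frac{4\mu\varepsilon}{A}+\sqrt{\frac{2\log J}{AB}}\ }\tag{2}$$
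*Both bounds also hold for the deployed fits, with $\widehat{\mathcal R}$ and $\widehat{\mathcal E}_n$ in place of $\mathcal R$ and $\mathcal E_n$.*

*Proof sketch.* Appendix C has the details. Lemma 2 compares a later model with an earlier one. We use it to compare the selected configuration with its folds, and then to compare the folds with an oracle that precedes all of them. This gives (1). On averaging over $t$, the delay of the oracle telescopes. ∎

For the exponential window $\Delta=0$, and $q$ does not appear in (2). As $B\to\infty$, the bound for the last fold alone tends to $21L$, however long the window is.

**Remark 1 (Finite records and unequal windows).** The proof uses only that each fit lies in its class and depends on earlier data. Dropping ages beyond $\lceil\mu\log(1/\nu)\rceil$ from an exponentially weighted fit changes its objective by a term in $[0,\nu]$. This adds at most $\nu$ to the bound on $\varepsilon$, so a finite record suffices.

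Also, Lemma 2 is applied within one configuration at a time. Each configuration may therefore have its own window, with $\mu$ and $\Delta$ replaced by their maxima. In particular, Theorem 1 covers tuning the half-life.

### 4.3 Lower Bound

Let $\varphi(\omega)=\mathbb E[e^{i\omega U}]$ be the characteristic function of the window.

**Theorem 2 (Drift Floor).** *Fix any window, any $n\ge1$, and any $\omega>0$, and put*
$$G=\tfrac1{13}\,\min(L\omega^{-\alpha},1)\;\bigl|\,|\varphi(\omega)|^2-\operatorname{Re}\varphi(\omega)\bigr| .$$

*(a) For every $B$, we have $\mathcal E_n^\star\ge G$.*

*(b) Fix $H$. For all large enough $B$, every rule that sees only the fold scores of the last $H$ periods has $\widehat{\mathcal E}_n\ge G$ on some problem and path.*

*Proof sketch.* The full argument is in Appendix D. One class contains classifiers that follow a rotating boundary, together with a model of constant risk. The two kinds tie in training risk in every period. Their deployment risks differ by an amount that $\varphi$ determines, and the rule cannot tell which kind the refit will return. ∎

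Part (b) shows that the floor is not an artifact of scoring population minimizers. It covers fold weights that are signed or chosen from the scores.

For the sliding window, take $\omega=\pi/h$. Then
$$\varphi(\omega)=\frac{e^{i\pi(h+1)/(2h)}}{h\sin(\pi/(2h))},$$
so $|\varphi(\omega)|\ge2/\pi$ and $\operatorname{Re}\varphi(\omega)\le0$. When $q\le1$, Theorem 2 gives
$$\mathcal E_n^\star\ge\frac{4q}{13\pi^3}\ge\frac{q}{101}\qquad\text{for all }n\text{ and }B.\tag{3}$$
So the term $q$ in the bounds of Baranovski (2026) is necessary up to a constant.

### 4.4 Minimax Rates

**Theorem 3 (Minimax Selection Error).** *Let the window be regular, with $\nu\le q\le1$ and $n\ge\mu$. Put $\delta=q^{1/(1+\alpha)}\nu^{\alpha/(1+\alpha)}$. Then*
$$L+\delta\ \lesssim\ \mathcal E^\star_n\ \lesssim\ L+\delta+L\Delta ,$$
*and the fold weights in (2) with $A=\lceil\mu\nu/\delta\rceil$ attain the upper bound. Moreover,*
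$$\boxed{\ \mathcal E_n^\star\asymp\begin{cases}L+\delta&\text{for the exponential window,}\\ q&\text{for the sliding window,}\\ L+\sqrt{q\nu}+q\,d_{\mathrm{TV}}(\kappa,\kappa^e)&\text{if }\alpha=1\text{ and }\kappa_j=0\text{ for all }j>1/L.\end{cases}\ }$$
*The lower constants are absolute, and the upper constants depend only on $C$ and $J$.*

*Proof sketch.* See Appendix E. The upper bounds follow from (2). For the term $\delta$, we let the current risks oscillate with amplitude of order $\delta$, so fast that the training risks move only by order $\nu$. A slow shift of that size, too small to detect, then decides the minimizer. For the term $L\Delta$, a moving threshold with asymmetric costs turns the defect into a tie like that of Theorem 2. ∎

We can now compare all shapes. Let $W$ be a positive random variable with a density and a finite mean. The windows of shape $W$ are the laws of $U=\lceil hW\rceil$.

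**Corollary 1 (Only the Exponential Shape).** *Fix $B$, $\alpha$, and $q\in(0,1]$. Let $h\to\infty$, with $L=q\mu^{-\alpha}$ and any $n\ge\mu$. If $W$ is exponential, then $\mathcal E_n^\star\asymp h^{-\alpha/(2+2\alpha)}$. Otherwise $\liminf\mathcal E_n^\star>0$.*

*Proof.* If $W$ is exponential, then so is the window. Also $\mu\asymp h$, and $\nu\le q$ for large $h$. Theorem 3 gives the rate.

Otherwise, let $W'$ be an independent copy of $W$. Puri and Rubin (1970) prove that an absolutely continuous $W\ge0$ with $|W-W'|$ distributed as $W$ must be exponential. Hence $W-W'$ does not have the law of $W$ multiplied by an independent fair sign.

These two variables have characteristic functions $|\varphi_W|^2$ and $\operatorname{Re}\varphi_W$, which must then differ at some $\omega_0>0$. Apply Theorem 2(a) at $\omega=\omega_0/h$. We have $\varphi(\omega)\to\varphi_W(\omega_0)$ and $L\omega^{-\alpha}\to q(\omega_0\mathbb EW)^{-\alpha}$, so $G$ has a positive limit. ∎

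At a single deployment, even the exponential window has the floor.

**Proposition 1 (One Deployment).** *For the exponential window with $q\le1$, we have $\mathcal E_1^\star\ge q/20$ for every $B$.*

The proof is in Appendix F. Thus (1) fails without the delay, and (2) fails without the average.

## 5 Future Work

**Choosing the fold weights.** The span $A$ in Theorem 3 depends on $L$ and $\alpha$. We have not shown that cross-validation can attain the rate without knowing them.

**Other regimes.** The rates are matched when $\nu\le q$ and $C$ and $J$ are fixed. For $\alpha<1$, we do not know the exact order of the floor for windows close to the exponential. For the deployed fits, our lower bound needs large batches.

**Total risk.** The results concern selection error in the worst case. The oracle itself may trail the best current model by order $q$ under any window. The hard cases involve near ties in training risk, and how often real records produce them is an empirical question.

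## Appendix A: Notation Summary

| Symbol | Description |
|---|---|
| $\kappa,\ U,\ \mu,\ \varphi$ | Window, random age, mean age, characteristic function |
| $r_f,\ S_f,\ \hat S_f$ | Current, training, and empirical training risk |
| $q,\ \nu,\ \delta$ | $L\mu^\alpha$, $(\mu B)^{-1/2}$, and $q^{1/(1+\alpha)}\nu^{\alpha/(1+\alpha)}$ |
| $\Delta,\ \psi_j$ | Defect, and $\Pr(U\ge j)-\mu\kappa_j$ |
| $\xi_t,\ \varepsilon$ | Largest excess training risk of a fit, and the supremum of its mean |
| $\mathcal R_t,\ \widehat{\mathcal R}_t$ | Deployment risk of the population minimizer and of the fit |
| $\mathcal E_n,\ \widehat{\mathcal E}_n,\ \mathcal E_n^\star$ | The two average selection errors, and the minimax error |

## Appendix B: Proof of Lemma 1

*Part (a).* Write $x_j=r(1-j)-r(-j)$. Then $r(0)-S(0)=\sum_j\Pr(U\ge j)\,x_j$ and $S(1)-S(0)=\sum_j\kappa_jx_j$. Hence
$$\Delta=\sup_r\Bigl|\sum_j\psi_jx_j\Bigr|\le\sum_j|\psi_j| .$$
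Taking $r$ to be a unit step gives $\Delta\ge|\psi_j|$ for each $j$. So $\Delta=0$ exactly when the hazard is constantly $1/\mu$, which defines the exponential window. If $\alpha=1$, we may take $x_j=\operatorname{sign}\psi_j$ on any finite set of indices, with all other increments zero. This gives equality above.

*Part (b), the defect.* Put $e_h=\kappa_h-\kappa_{h+1}\ge0$. Then
$$\kappa_j=\sum_{h\ge j}e_h,\qquad\sum_he_h=\kappa_1\le1/\mu,\qquad\sum_hhe_h=1.\tag{4}$$
So $\kappa$ is a mixture of sliding windows, with weight $he_h$ on length $h$. By Hölder's inequality,
$$|S(1)-S(0)|=\Bigl|\sum_he_h\bigl(r(0)-r(-h)\bigr)\Bigr|\le\sum_he_hh^\alpha\le\kappa_1^{1-\alpha}\le\mu^{\alpha-1}.$$
Since also $|r(0)-S(0)|\le\mu^\alpha$, we get $\Delta\le2\mu^\alpha$.

*Part (b), the estimation error.* Fix $t$ and omit it from the notation. The excess training risk of $\hat f_\lambda$ is at most
$$\Phi_\lambda=\sup_{f\in\mathcal F_\lambda}(S_f-\hat S_f)+(\hat S_{f^\star_\lambda}-S_{f^\star_\lambda}).$$
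The second term has mean zero. Apply Assumption 4 to each sliding window in the mixture, and then use Jensen's inequality:
$$\mathbb E\Phi_\lambda\le\sum_hhe_h\frac{C}{\sqrt{hB}}\le C\sqrt{\kappa_1/B}\le C\nu .$$
An observation of age $j$ moves $\Phi_\lambda$ by at most $2\kappa_j/B$. These bounds are summable, and their squares sum to at most $4\kappa_1/B\le4\nu^2$. The bounded differences inequality gives $\mathbb Ee^{z(\Phi_\lambda-\mathbb E\Phi_\lambda)}\le e^{z^2\nu^2/2}$ for all real $z$. Therefore $\mathbb E\max_\lambda\Phi_\lambda\le C\nu+\nu\sqrt{2\log J}$. ∎

## Appendix C: Proof of Theorem 1

Let $R$ stand for either $\mathcal R$ or $\widehat{\mathcal R}$. In both cases $R_t(\lambda)$ is the current risk of a model whose training risk is within $\xi_t$ of the minimum over $\mathcal F_\lambda$.

*Refits.* For $t'<t$, put
$$g(t,t')=2L\Delta+2L(t-t')^\alpha+\xi_t+\frac{\mu(\xi_t+\xi_{t'})}{t-t'} .$$
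For every draw of the data, every $\lambda$, and $0<a<H$, Lemma 2 gives
$$R_t(\lambda)\le\widehat{\mathcal R}_{t-a}(\lambda)+g(t,t-a),\qquad\widehat{\mathcal R}_{t-a}(\lambda)\le R_{t-H}(\lambda)+g(t-a,t-H).\tag{5}$$

*Validation noise.* Let
$$D(\lambda)=\sum_aw_a\bigl(\widehat{\mathrm{CV}}_{t-a}(\lambda)-\widehat{\mathcal R}_{t-a}(\lambda)\bigr).$$
As in Baranovski (2026), this is a sum of martingale differences, because each fit precedes its validation period. There are $B$ differences of range $w_a/B$ for each $a$. Hoeffding's lemma gives $\mathbb Ee^{zD(\lambda)}\le e^{z^2\|w\|_2^2/(8B)}$, and hence
$$\mathbb E\Bigl[\max_\lambda D(\lambda)-\min_\lambda D(\lambda)\Bigr]\le\|w\|_2\sqrt{2\log J/B}.$$

*The delayed oracle.* Let $\lambda^\circ$ minimize $R_{t-H}$. Since $\hat\lambda_t$ has the smallest weighted score,
$$\sum_aw_a\widehat{\mathcal R}_{t-a}(\hat\lambda_t)\le\sum_aw_a\widehat{\mathcal R}_{t-a}(\lambda^\circ)+\max_\lambda D(\lambda)-\min_\lambda D(\lambda).$$
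Use the first inequality of (5) at $\hat\lambda_t$ and the second at $\lambda^\circ$. Taking expectations proves (1).

*Averaging.* Put $m_t=\min_\lambda R_t(\lambda)$. Then
$$\sum_{t=1}^n(m_{t-H}-m_t)=\sum_{t=1-H}^{0}(m_t-m_{t+n}).$$
Take a configuration that attains $m_{t+n}$, and let $f$ and $f'$ be its models at times $t$ and $t+n$. Then
$$m_t\le r_f(t)\le S_f(t)+q\le S_{f'}(t)+\xi_t+q\le r_{f'}(t)+\xi_t+2q\le m_{t+n}+\xi_t+2q+Ln^\alpha .$$
So the average selection error is at most $\Gamma+(H/n)(\varepsilon+2q+Ln^\alpha)$.

For the weights in (2), take $H=3A$. Then $a\ge A$ and $H-a\ge A$ on their support, so
$$\Gamma\le4L\Delta+12LA^\alpha+2\varepsilon+\frac{4\mu\varepsilon}A+\sqrt{\frac{2\log J}{AB}} .$$
Since $n\ge\max(\mu,A)$, the remaining term is at most $3\varepsilon+9LAn^{\alpha-1}\le3\varepsilon+9LA^\alpha$. This proves (2). ∎

## Appendix D: Proof of Theorem 2

All our lower bounds use two configurations. For $J>2$, repeat the second one.

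The classes are finite sets of constants, thresholds, or half-circle classifiers, with at most one further model. The losses of two classifiers differ only where their predictions differ. Symmetrization and the entropy bound for Vapnik–Chervonenkis classes (Dudley, 1978) therefore give Assumption 4 with an absolute constant $C_0$.

**Lemma 3 (Ties).** *Let $\mathcal G$ be a finite set of thresholds or half-circle classifiers, and let a path satisfy Assumption 2 with constant $2L/3$. Let $I\subseteq\{1,\dots,n\}$, $R_0\in(0,1)$, $\gamma>0$, and $\zeta\in\{\pm1\}$. Suppose that for each $t\in I$ we have $\min_{f\in\mathcal G}S_f(t)=R_0$, and every minimizer satisfies $\zeta\,(r_f(t)-R_0)\ge\gamma$. Then $\mathcal E_n^\star\ge\gamma|I|/(4n)$.*

*Proof.* Append two independent Bernoulli variables $Z_1,Z_2$ to the response. Add two constant predictions $g_1,g_2$ whose losses are $Z_1,Z_2$. Let $\mathcal F_1=\mathcal G\cup\{g_1\}$ and $\mathcal F_2=\{g_2\}$, and give $Z_2$ mean $R_0+\zeta\gamma/2$.

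Choose $j$ with $\kappa_j>0$, and a small $\eta>0$. For $\sigma=\pm1$, give $Z_1$ mean $R_0+\sigma\eta$ in periods $1-j,\dots,n-j$, and mean $R_0$ elsewhere. Both paths satisfy Assumption 2 when $\eta\le L/3$. The two laws of the whole record are within $nB\eta$ in total variation.

Fix $t\in I$. If $\sigma=1$, the population minimizer in $\mathcal F_1$ belongs to $\mathcal G$. If $\sigma=-1$, it is $g_1$. So $\mathcal R_t(1)-\mathcal R_t(2)$ has opposite signs on the two paths, and its size is at least $\gamma/2-\eta$.

For any rule, the two probabilities of a wrong choice at $t$ sum to at least $1-nB\eta$. On one of the paths, therefore,
$$\mathcal E_n\ge\frac{|I|}{2n}\,(\gamma/2-\eta)(1-nB\eta).$$
Let $\eta\to0$. ∎

*Part (a).* Assume $G>0$. Write $\varphi=\varphi(\omega)=|\varphi|e^{i\theta}$ and $b=\min(L\omega^{-\alpha},1)$. Let $X$ be uniform on $[0,2\pi)$, and let $Y\in\{\pm1\}$ satisfy $\mathbb E_{P_t}[Y\mid X]=b\cos(X-\omega t)$. Then
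$$d_{\mathrm{TV}}(P_t,P_{t'})=\frac{2b}{\pi}\Bigl|\sin\frac{\omega(t-t')}2\Bigr|\le\frac{2L}{3}|t-t'|^\alpha .$$
Under zero-one loss, the classifier $f_x(X)=\operatorname{sign}\cos(X-x)$ has
$$r_{f_x}(t)=\frac12-\frac b\pi\cos(\omega t-x),\qquad S_{f_x}(t)=\frac12-\frac b\pi|\varphi|\cos(\omega t-x-\theta).$$
Put $x_t=\omega t-\theta$ and $\mathcal G=\{f_{x_1},\dots,f_{x_n}\}$. At each $t\in\{1,\dots,n\}$ the minimizer is $f_{x_t}$. Its training risk is $R_0=\frac12-\frac b\pi|\varphi|$, and its current risk is $\frac12-\frac b\pi\cos\theta$. These differ by
$$\gamma=\frac b\pi\,\bigl||\varphi|-\cos\theta\bigr|\ \ge\ \frac b\pi\,\bigl||\varphi|^2-\operatorname{Re}\varphi\bigr| .$$
Lemma 3 gives $\mathcal E^\star_n\ge\gamma/4$, which exceeds $G$ because $4\pi<13$.

*Part (b).* Again assume $G>0$. The inequality $\gamma/4>G$ is strict, so it survives a small change of the frequency used in the construction. We may thus assume that $\omega/2\pi$ is irrational. The directions $x_t$, $t\in\mathbb Z$, are then distinct modulo $2\pi$.

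Add $g_1,g_2$ as in Lemma 3, but give $Z_1$ the constant mean $R_0+\eta$. For $\sigma\in\{0,1\}^n$, let
$$\mathcal F_1^\sigma=\{g_1\}\cup\{f_{x_t}:\sigma_t=1\},\qquad\mathcal F_2=\{g_2\}.$$
The path does not depend on $\sigma$. For small $\eta$, the class $\mathcal F_1^\sigma$ has a unique population minimizer at each time $-H<t\le n$. It is $f_{x_t}$ if $t\ge1$ and $\sigma_t=1$, and $g_1$ otherwise.

The classes are finite, and each $\hat S_f(t)$ has variance at most $1/(4B)$. So as $B\to\infty$, the fits at all these times equal the population minimizers with probability tending to one. Replacing the fits by the minimizers changes $\widehat{\mathcal E}_n$ by $o(1)$, uniformly over rules and over $\sigma$.

After this replacement, draw $\sigma$ uniformly. The scores seen at time $t$ depend only on the data and on $\sigma_1,\dots,\sigma_{t-1}$. The better configuration is determined by $\sigma_t$. So the rule errs with probability $1/2$, at a cost of at least $\gamma/2-\eta$. Some $\sigma$ therefore has $\widehat{\mathcal E}_n\ge\gamma/4-\eta/2-o(1)$, which exceeds $G$ for small $\eta$ and large $B$. ∎

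## Appendix E: Proof of Theorem 3

Put $A_*=\mu\nu/\delta$. From $\nu\le q$ and the definition of $\delta$,
$$\nu\le\delta\le q,\qquad A_*\le\mu,\qquad LA_*^\alpha=\delta .$$

### E.1 The upper bound

Take $A=\lceil A_*\rceil$, which is at most $n$. Then
$$LA^\alpha\le L+\delta,\qquad\frac{\mu\nu}A\le\delta,\qquad\frac1{\sqrt{AB}}\le\sqrt{\nu\delta}\le\delta .$$
With Lemma 1(b), inequality (2) gives $\mathcal E_n\lesssim L+\delta+L\Delta$.

### E.2 The term $L$

Let $Y$ be Bernoulli with mean $\frac12+d(t)$, and use absolute loss. The classes are the sets of constants $\mathcal F_1=\{0,1\}$ and $\mathcal F_2=\{\frac12\}$. Then $d_{\mathrm{TV}}(P_t,P_{t'})=|d(t)-d(t')|$. With $\bar d(t)=\sum_j\kappa_jd(t-j)$,
$$\mathcal R_t(1)-\mathcal R_t(2)=-d(t)\operatorname{sign}\bar d(t),\tag{6}$$
where the tie rule sets $\operatorname{sign}0\in\{\pm1\}$. A wrong choice costs $|d(t)|$.

Let $d(1),\dots,d(n)$ be independent and uniform on $\{\pm L/2\}$, and let $d=0$ elsewhere. This is allowed since $L\le q\le1$. Given the past, the sign of (6) is a fair coin. Hence $\mathcal E_n^\star\ge L/4$.

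### E.3 The term $\delta$

If $A_*<16$, then $\delta\le16L$ and E.2 suffices. Otherwise set $A=\lfloor A_*/16\rfloor\ge A_*/32$, $p=\lceil\mu\rceil$, and $c=1/128$. We keep the problem of E.2.

*The paths.* Let $K$ be the number of stretches $7pk+\{1,\dots,p\}$, $k\ge0$, contained in $\{1,\dots,n\}$. Since $n\ge p$, we have $K\ge1$ and $n\le8pK$. The trapezoid
$$V(z)=\max\bigl\{0,\ \min\{1,\ 5+z/p,\ 2-z/p\}\bigr\}$$
vanishes outside $(-5p,2p)$ and equals one on $[-4p,p]$. For $\sigma\in\{\pm1\}^K$, put
$$v(t)=\sum_{k=0}^{K-1}\sigma_kV(t-7pk),\qquad d(t)=c\delta\cos(\pi t/A)+\frac{c\nu}4\,v(t).$$
Then $|v|\le1$ and $|d|\le1/4$. We have $\delta\le32LA^\alpha$ and $\nu\le Lp^\alpha$, so with $z=|t-t'|$,
$$|d(t)-d(t')|\le c\delta\min(2,\pi z/A)+\frac{c\nu}{4}\min(2,z/p)\le c\bigl(32\pi+\tfrac12\bigr)Lz^\alpha\le Lz^\alpha .$$
Thus Assumption 2 holds.

*The sign of $\bar d$.* The sequence $\cos(\pi t/A)$ sums to zero over each cycle of $2A$ periods. Any sum of consecutive terms is therefore at most $A$ in absolute value. By (4), the cosine contributes to $\bar d(t)$ at most $c\delta\kappa_1A\le c\nu/16$ in absolute value.

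Let $t$ lie in stretch $k$. Then $v(t-j)=\sigma_k$ for $1\le j\le4p$, and $\Pr(U>4p)\le1/4$ by Markov's inequality. So $\sigma_k\sum_j\kappa_jv(t-j)\ge1/2$, and
$$\sigma_k\bar d(t)\ge\frac{c\nu}8-\frac{c\nu}{16}>0 .$$

*Hard periods.* Call a period $t$ in stretch $k$ *hard* if $|\cos(\pi t/A)|\ge1/2$. At a hard period $|d(t)|\ge c\delta/4$, and the sign of $d(t)$ does not depend on $\sigma$. By (6), flipping $\sigma_k$ flips the oracle.

The mean of $\cos^2(\pi t/A)$ over a cycle is at least $1/2$. So at least a third of the periods in each cycle have $|\cos(\pi t/A)|\ge1/2$. Since $2A\le p$, complete cycles cover at least half of each stretch. There are thus at least $Kp/6\ge n/48$ hard periods.

*Testing.* Flipping $\sigma_k$ changes $d$ by at most $c\nu/2$, in at most $7p\le14\mu$ periods. For Bernoulli means $y,y'\in[\frac14,\frac34]$, the Kullback–Leibler divergence is at most $\frac{16}3(y-y')^2$. The divergence between the two records is therefore at most
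$$14\mu B\cdot\tfrac43c^2\nu^2=\tfrac{56}3c^2 .$$
By Pinsker's inequality, their total variation distance is below $1/2$. For uniform $\sigma$, every rule thus errs with probability at least $1/4$ at each hard period. Hence
$$\mathcal E_n^\star\ge\frac1{48}\cdot\frac14\cdot\frac{c\delta}4 .$$

### E.4 The term $L\Delta$

Let $\alpha=1$, let the window have support $\{1,\dots,h\}$ with $Lh\le1$, and assume $\Delta>0$. The hazard is nondecreasing, so $\psi_j$ changes sign once, from positive to negative. Also $\sum_j\psi_j=0$. By Lemma 1(a), some $m\in\{1,\dots,h-1\}$ has $\sum_{j\le m}\psi_j=\Delta/2$. Put $\beta=\Pr(U\le m)\in(0,1)$.

*The path.* Let $\vartheta_t$ have period $4h$, with $\vartheta_t=t+h$ for $|t|\le h$ and $\vartheta_t=3h-t$ for $h\le t\le3h$. Let $X$ take each value in $\{1,\dots,2h\}$ with probability $L/2$, and the value $0$ otherwise. Put $Y=\mathbf 1\{X\le\vartheta_t\}$. Consecutive distributions are $L/2$ apart in total variation.

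*The class.* Let $\mathcal G$ consist of the thresholds $\mathbf 1\{X\le x\}$ for $x=0,\dots,2h$. Charge $1-\beta$ for a false negative and $\beta$ for a false positive. Threshold $x$ then has current risk $\frac L2\rho(\vartheta_t-x)$, where
$$\rho(z)=(1-\beta)\max(z,0)+\beta\max(-z,0).$$

*The minimizers.* Let $I$ be the set of $t\in\{1,\dots,n\}$ congruent to one of $1,\dots,h$ modulo $4h$, so that $|I|\ge n/4$. For $t\in I$ and $j\le h$, we have $\vartheta_{t-j}=\vartheta_t-j$. With $z=\vartheta_t-x$, the training risk is therefore $\frac L2\mathbb E\rho(z-U)$. Its increments are given by
$$\mathbb E\rho(z+1-U)-\mathbb E\rho(z-U)=\Pr(U\le z)-\beta .$$
This is negative for $z<m$ and nonnegative for $z\ge m$. The value $z=m$ is available, since $h<\vartheta_t\le2h$. So the minimum is $R_0=\frac L2\mathbb E\rho(m-U)\in(0,1)$. Every minimizer has $z\ge m$, and hence current risk at least $\frac L2\rho(m)$. Finally,
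$$\rho(m)-\mathbb E\rho(m-U)=\sum_j\Pr(U\ge j)\bigl(\mathbf 1\{j\le m\}-\beta\bigr)=\sum_{j\le m}\psi_j=\frac\Delta2 .$$
Lemma 3 applies with $\zeta=1$ and $\gamma=L\Delta/4$. It gives $\mathcal E_n^\star\ge L\Delta/64$.

### E.5 The three cases

Sections E.1 to E.3 prove the first display of the theorem. The exponential case follows because $\Delta=0$. The sliding case follows from (3) and $L+\delta+L\Delta\le4q$. The last case follows from E.4 and Lemma 1(a). ∎

## Appendix F: Proof of Proposition 1

Use the problem of E.2, with
$$s(t)=\frac q8\sin\frac{t-1}\mu,\qquad d(t)=s(t)+\mu\bigl(s(t+1)-s(t)\bigr).$$
Then $|d|\le q/4$ and $|d(t+1)-d(t)|\le q/(4\mu)$. It follows that $|d(t)-d(t')|\le\frac L2|t-t'|^\alpha$.

The sequence $s$ is bounded and satisfies $s(t+1)=(1-1/\mu)s(t)+d(t)/\mu$. Iterating this identity gives $\bar d=s$. Thus $\bar d(1)=0$, while $d(1)=\frac q8\mu\sin(1/\mu)\ge\frac q8\sin1$.

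Now add $\pm\eta$ to $d(0)$. For small $\eta$ both paths satisfy Assumption 2, and they have $\bar d(1)=\pm\eta/\mu$. By (6) their oracles at $t=1$ differ, and a wrong choice costs $d(1)$. The two records are within $2B\eta$ in total variation. Letting $\eta\to0$ gives $\mathcal E_1^\star\ge d(1)/2\ge q/20$. ∎
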